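# A short proof of the turnpike theorem for terminal functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of maximizing the lower limit at infinity of a continuous utility function over bounded solutions of a differential inclusion in $\mathbb R^n$ is considered. The right-hand side is upper semi-continuous, has compact images and belongs to Mamedov's class $\mathcal A$. Mammadov and Evans proved that if the utility is strictly quasi-concave and the optimal stationary point is unique, then every bounded solution achieving the optimal stationary value converges to that point. A short self-contained proof of this theorem is given, based on a single separation argument. The same argument yields their upper bound of the functional for quasi-concave utilities.

*Keywords:* turnpike property, differential inclusions, terminal functional, $\omega$-limit set, quasi-concavity

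*MSC:* 49J24, 37C70

## 1. Introduction

Turnpike theorems describe the attraction of optimal trajectories to an optimal stationary point. This paper deals with differential inclusions $\dot x\in a(x)$ and the terminal functional $\liminf_{t\to\infty}u(x(t))$. This functional and the class $\mathcal A$ of mappings $a$ (see Section 2.2) go back to Mamedov [6]. Mammadov and Evans [8] extended his convergence result to strictly quasi-concave utilities and possibly unbounded sets of stationary points, assuming that the optimal stationary point $x^*$ is unique. Our aim is a simpler proof of their theorem.

The difficulty is the following. If $P$ is the $\omega$-limit set of an optimal solution, the hypotheses give $0\notin\operatorname{co}a(P\setminus\{x^*\})$. This convex hull need not be closed, so it cannot be strictly separated from the origin directly. The proof in [8], which is the only one known to us in this generality, truncates an upper level set of $u$ at distance $\delta$ from a supporting hyperplane and separates for each $\delta$. A Hausdorff limit as $\delta\to0$ places $P$ in one hyperplane. The separating vectors are then orthogonalized and the limit is repeated until $n$ independent hyperplanes are found.

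The new observation is that one compact set can be fixed in advance. Unless $P=\{x^*\}$, there is a compact $Q\subset P\setminus\{x^*\}$ on which *every* linear function attains its maximum or its minimum over $P$ (Lemma 4.2). One separation of $a(Q)$ from the origin then gives a contradiction. The supporting hyperplane, the family of truncations, the Hausdorff limits and the iteration over dimensions are no longer needed.

The other ingredient, Lemma 4.1, is not new. It is the step forward and backward in time used in the proof of [8, Lemma 4.4], and we reprove it here. Related arguments locate $\omega$-limit sets by means of auxiliary functions [1, 2, 3, 4]. Extrema of a linear function over a cluster set are also used in discrete time by Leonetti and Caprio [5], who generalize [7]; there the linear function is supplied by a hypothesis.

Section 2 sets up the problem and Section 3 states the results. Three lemmas are proved in Section 4, and the theorems are deduced from them in Section 5.

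## 2. Problem formulation and assumptions

We study the inclusion
$$\dot x(t)\in a(x(t)),\qquad\text{a.e. }t\ge0. \tag{1}$$
The mapping $a$ is defined on a closed convex set $\mathcal D_a\subset\mathbb R^n$, has non-empty compact images in $\mathbb R^n$, and is upper semi-continuous (u.s.c.) in the Hausdorff sense. We write $a(A)=\bigcup_{z\in A}a(z)$, "co" for the convex hull and "$\cdot$" for the scalar product.

Two standard consequences of these assumptions will be used.

**(a)** If $Q\subset\mathcal D_a$ is compact, then so are $a(Q)$ and $\operatorname{co}a(Q)$.

**(b)** If $q\cdot y>0$ for all $y\in a(z)$, then there are $\varepsilon,\rho>0$ such that $q\cdot y\ge\varepsilon$ whenever $y\in a(\xi)$, $\xi\in\mathcal D_a$ and $\|\xi-z\|\le\rho$.

### 2.1. Solutions to (1)

Let $\mathbf X$ be the set of bounded, locally absolutely continuous functions $\mathbf x=x(t)$ from $[0,\infty)$ to $\mathcal D_a$ that satisfy (1). We assume $\mathbf X\ne\emptyset$. By (a), each $\mathbf x\in\mathbf X$ has an essentially bounded derivative and hence is Lipschitz. Its $\omega$-limit set
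$$P(\mathbf x)=\{z:\ x(t_k)\to z\text{ for some }t_k\to\infty\}$$
is a non-empty compact subset of $\mathcal D_a$. Since $\mathbf x$ is bounded, $x(t)\to z$ if and only if $P(\mathbf x)=\{z\}$.

### 2.2. Stationary points and the class $\mathcal A$

As in [8], the set of *stationary points* is
$$M=\{z\in\mathcal D_a:\ 0\in\operatorname{co}a(z)\}.$$
We write $a\in\mathcal A$ if, for every $A\subset\mathcal D_a$,
$$0\in\operatorname{co}a(A)\quad\Longrightarrow\quad M\cap\operatorname{co}A\ne\emptyset. \tag{A}$$
This class contains the mappings with convex graph and those of linear control systems [8, Section 2.2].

### 2.3. Objective functional

For a continuous function $u:\mathcal D_a\to\mathbb R$, the problem is
$$\text{Maximize: }\ J(\mathbf x)=\liminf_{t\to\infty}u(x(t)),\qquad\mathbf x\in\mathbf X. \tag{2}$$
By continuity,
$$u(z)\ge J(\mathbf x)\qquad\text{for all }z\in P(\mathbf x). \tag{3}$$

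The function $u$ is *quasi-concave* if
$$u(\lambda z_1+(1-\lambda)z_2)\ge\min\{u(z_1),u(z_2)\}$$
for all distinct $z_1,z_2\in\mathcal D_a$ and $\lambda\in(0,1)$. It is *strictly quasi-concave* if this inequality is always strict.

The above assumptions on $a$, $\mathbf X$ and $u$ are in force throughout. They are those of [8], except that $\mathcal D_a$ need not have interior points and $u$ need not be defined outside $\mathcal D_a$.

## 3. Main results

Put $u^*=\sup_{z\in M}u(z)$. A point $x^*\in M$ with $u(x^*)=u^*$ is an *optimal stationary point* (o.s.p.). The next three statements are Theorem 3.1, Theorem 3.3 and Corollary 3.4 of [8].

**Theorem 3.1 (Upper bound).** *Let $a\in\mathcal A$ and let $u$ be quasi-concave. Then $M\ne\emptyset$ and $J(\mathbf x)\le u^*$ for every $\mathbf x\in\mathbf X$.*

**Theorem 3.2 (Turnpike property).** *Let $a\in\mathcal A$, let $u$ be strictly quasi-concave, and suppose that there is exactly one o.s.p. $x^*$. If $\mathbf x\in\mathbf X$ and $J(\mathbf x)=u(x^*)$, then*
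$$\lim_{t\to\infty}x(t)=x^*.$$

**Corollary 3.3.** *Let $a\in\mathcal A$, let $u$ be strictly quasi-concave, and let $M$ be non-empty, convex and bounded. Then there is exactly one o.s.p., and the conclusion of Theorem 3.2 holds.*

The uniqueness assumption cannot be dropped from Theorem 3.2.

**Example 3.4.** In $\mathbb R^2$, let $a(z)=\{(1,0)\}$ for $\|z\|<1$, and let $a(z)$ be the closed unit disc for $\|z\|\ge1$. Then $a$ is u.s.c. and $M=\{z:\|z\|\ge1\}$. Condition (A) holds, because $0\in\operatorname{co}a(A)$ forces $A$ to meet $M$. For $u(z)=-\|z\|^2$, every point of the unit circle is an o.s.p. The solution $x(t)=(\cos t,\sin t)$ has $J(\mathbf x)=u^*=-1$ and does not converge.

## 4. Preliminary lemmas

The lemmas of this section involve neither $u$ nor condition (A).

**Lemma 4.1.** *Let $\mathbf x\in\mathbf X$, $z\in P(\mathbf x)$, and suppose that $q\cdot y>0$ for all $y\in a(z)$. Then the function $\xi\mapsto q\cdot\xi$ attains at $z$ neither its maximum nor its minimum over $P(\mathbf x)$.*

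**Proof.** Take $\varepsilon,\rho$ from (b), let $N>0$ be a Lipschitz constant of $\mathbf x$, and put $h=\rho/(2N)$. Choose $t_k\to\infty$ with $x(t_k)\to z$. For large $k$ we have $\|x(t)-z\|\le\rho$ on $[t_k-h,t_k+h]$, so $q\cdot\dot x(t)\ge\varepsilon$ a.e. on this interval. Integration gives
$$q\cdot x(t_k-h)+\varepsilon h\ \le\ q\cdot x(t_k)\ \le\ q\cdot x(t_k+h)-\varepsilon h.$$
Along a subsequence, $x(t_k\pm h)\to z^\pm\in P(\mathbf x)$. Hence $q\cdot z^-<q\cdot z<q\cdot z^+$. $\square$

**Lemma 4.2.** *Let $P\subset\mathbb R^n$ be non-empty and compact, and let $c\in\mathbb R^n$ be such that $P\ne\{c\}$. There is a compact set $Q\subset P\setminus\{c\}$ such that every linear function attains its maximum or its minimum over $P$ at some point of $Q$.*

**Proof.** After a translation we may assume $c=0$. Let $V\ne\{0\}$ be the linear span of $P$. The continuous function
$$m(e)=\max_{z\in P}|e\cdot z|$$
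is positive on the unit sphere of $V$, so its minimum $r$ on this sphere is positive. Put
$$Q=\{z\in P:\ \|z\|\ge r\}.$$

Given $q\in\mathbb R^n$, write its orthogonal projection onto $V$ as $\lambda e$, where $\lambda\ge0$ and $e\in V$ is a unit vector. Then $q\cdot\xi=\lambda\,e\cdot\xi$ for all $\xi\in P$. Choose $z\in P$ with $|e\cdot z|=m(e)$. This point maximizes or minimizes $e\cdot\xi$ over $P$, and hence also $q\cdot\xi$. Finally, $\|z\|\ge|e\cdot z|\ge r$, so $z\in Q$. $\square$

**Lemma 4.3.** *Let $\mathbf x\in\mathbf X$ and $c\in\mathbb R^n$. If $P(\mathbf x)\ne\{c\}$, then*
$$0\in\operatorname{co}a\big(P(\mathbf x)\setminus\{c\}\big).$$

**Proof.** Let $Q$ be given by Lemma 4.2 for $P=P(\mathbf x)$. It suffices to show that $0\in\operatorname{co}a(Q)$. If not, this set, which is compact by (a), is strictly separated from the origin: there is $q$ with $q\cdot y>0$ for all $y\in a(Q)$. By Lemma 4.1, no point of $Q$ maximizes or minimizes $q\cdot\xi$ over $P(\mathbf x)$. This contradicts the choice of $Q$. $\square$

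For $c\notin P(\mathbf x)$, Lemma 4.3 together with (A) gives [8, Lemma 4.2], which is attributed there to [6]. The turnpike property comes from allowing $c\in P(\mathbf x)$.

## 5. Proofs of main theorems

### 5.1. Proof of Theorem 3.1

Let $\mathbf x\in\mathbf X$ and take any $c\notin P(\mathbf x)$. By Lemma 4.3 and (A), there is a point $\xi\in M\cap\operatorname{co}P(\mathbf x)$. The set $\{z\in\mathcal D_a:u(z)\ge J(\mathbf x)\}$ is convex by quasi-concavity and contains $P(\mathbf x)$ by (3). Therefore it contains $\xi$, and
$$J(\mathbf x)\le u(\xi)\le u^*.\qquad\square$$

### 5.2. Proof of Theorem 3.2

Consider
$$C=\{z\in\mathcal D_a:\ u(z)\ge u^*\}\setminus\{x^*\}.$$
This set is convex. Indeed, a point strictly between two distinct points of $C$ has utility greater than $u^*$, and so is not $x^*$. Moreover, $C\cap M=\emptyset$, because $x^*$ is the only o.s.p.

Let $J(\mathbf x)=u^*$. By (3), $P(\mathbf x)\setminus\{x^*\}\subset C$. If $P(\mathbf x)\ne\{x^*\}$, then Lemma 4.3 with $c=x^*$ gives $0\in\operatorname{co}a(C)$. By (A), the set $\operatorname{co}C=C$ contains a stationary point, which is a contradiction. Hence $P(\mathbf x)=\{x^*\}$, that is, $x(t)\to x^*$. $\square$

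### 5.3. Proof of Corollary 3.3

If $z\in\mathcal D_a\setminus M$, then separating $\operatorname{co}a(z)$ from the origin and applying (b) shows that no point near $z$ is stationary. Thus $M$ is closed, hence compact, and $u$ attains its maximum on $M$. The maximizer is unique, since the midpoint of two distinct maximizers would lie in $M$ and have greater utility. Theorem 3.2 now applies. $\square$

## References

[1] A. Arsie and C. Ebenbauer. Locating omega-limit sets using height functions. *Journal of Differential Equations*, 248:2458–2469, 2010.

[2] M.N. Dao, H. Saoud, and M. Théra. Locating theorems of differential inclusions governed by maximally monotone operators. arXiv:2210.08950, 2022.

[3] A.L. Dontchev, M.I. Krastanov, and V.M. Veliov. $\omega$-limit sets for differential inclusions. In *Analysis and Geometry in Control Theory and its Applications*. Springer, 2015.

[4] I. Karafyllis. Two results for the omega limit sets of dynamical systems. arXiv:2412.10014, 2024.

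[5] P. Leonetti and M. Caprio. Turnpike in infinite dimension. arXiv:2012.06808, 2020.

[6] M.A. Mamedov. Asymptotical optimal paths in models with environment pollution being taken into account (in Russian). *Optimization (Novosibirsk)*, 36(53):101–112, 1985.

[7] M.A. Mamedov and S. Pehlivan. Statistical cluster points and turnpike theorem in nonconvex problems. *Journal of Mathematical Analysis and Applications*, 256(2):686–693, 2001.

[8] M. Mammadov and R.J. Evans. Turnpike theorem for terminal functionals in infinite horizon optimal control problems. *Journal of Mathematical Analysis and Applications*, 428:1147–1160, 2015.
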